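\documentclass[10pt,preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools,bbm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Rea}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
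\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\eps}{\epsilon}

\begin{document}
\begin{frontmatter}
\title{Sharp Bit Counts for Recurrent Neural Network Approximation of Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Hutter, G\"ul, and B\"olcskei says that recurrent neural networks (RNNs) with quantized weights approximate linear time-invariant systems of exponentially decaying impulse response at a bit cost that agrees with metric entropy to first order. This paper sharpens the theorem and extends it to arbitrary monotone decay. With $L$ the logarithm of the inverse error, we expand the metric entropy up to a remainder $O(\log^3 L)$, where the previous remainder was $O(L\log L)$. We also construct RNNs whose readout weights, stored directly, exceed metric entropy by only $O(\log^2 L)$ bits. This determines the smallest error achievable with a given number of bits up to a factor $1+o(1)$, in terms of one universal constant. For impulse responses dominated by any nonincreasing summable sequence, we determine the metric entropy, and with it the bit cost of RNN approximation, up to absolute constants.
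\end{abstract}
\end{frontmatter}

\section{Introduction}

A recurrent neural network (RNN) that models a dynamical system has to be stored with finitely many bits. If the system is only known to lie in a given class, the number of bits needed for accuracy $\eps$ is limited by the metric entropy of that class. Hutter, G\"ul, and B\"olcskei \cite{HGB} studied this limit for the class $\cC(a,b)$ of causal linear time-invariant (LTI) systems whose impulse responses obey $|k[t]|\le ae^{-bt}$, with the error measured in the $\mathcal{H}^\infty$ norm. Set $L=\log(a/\eps)$ and $\gamma=\log_2 e$. Their main result \cite[Theorem~4.1]{HGB}, with the constant as corrected in \cite{HAB}, is that quantized RNNs need $(1+o(1))\frac{\gamma}{2b}L^2$ bits, which matches the metric entropy to first order. First-order optimality still allows an error that exceeds the best possible one by an unbounded factor. It also leaves open what happens when the memory of the system fades more slowly.

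Our first main result, Theorem~\ref{thm:exp}, settles the former point. We prove that the metric entropy of $\cC(a,b)$ equals
\begin{equation}\label{eq:main}
\frac{\gamma}{2b}\Big(L^2+L\log L+\Big(b+\log\frac{\kappa}{b}\Big)L\Big)+O(\log^3L),
\end{equation}
where $\kappa\in[2/\pi,8/\pi]$ is a universal constant, and that RNNs come within $O(\log^2L)$ bits of the metric entropy. These RNNs share all weights except those of the output neuron, and the bitstring just lists the latter. By comparison, \eqref{eq:main} shows that the code in \cite{HGB} spends about $\frac{\gamma}{2b}L\log L$ bits more than necessary.

Our second main result, Theorem~\ref{thm:general}, treats the constraint $|k[t]|\le w[t]$ for every nonincreasing summable sequence $w$. With $T_n=\sum_{t\ge n}w[t]$, the metric entropy and the bit cost of RNN approximation are both given by
\begin{equation}\label{eq:Psi}
\Psi_w(\eps):=\sum_{n\ge0:\;T_n>\eps}\log\Big(1+\frac{T_n^2}{(n+1)\eps^2}\Big),
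\end{equation}
up to absolute constant factors in the value and in $\eps$. No regularity of $w$ is needed. Already for polynomial decay, truncating the impulse response and storing each coefficient separately yields the wrong power of $1/\eps$.

Like \cite{HGB}, we study what RNNs can represent and do not address how they are trained. We do not obtain $\kappa$ in closed form. It is defined by a limit whose existence and rate of convergence we prove.

The study of the metric entropy of LTI systems goes back to Zames \cite{Zames} and to Zames and Owen \cite{ZO}. The most precise statement for $\cC(a,b)$ that we know of is $\frac{\gamma}{2b}L^2+O(L\log L)$, due to Hutter, Allard, and B\"olcskei \cite[Corollary~3.4]{HAB}. Allard and B\"olcskei found two-term expansions for exponentially decaying ellipsoids in $\ell^q$ \cite[Corollary~6]{AB1}. As the $\mathcal{H}^\infty$ norm lies between the $\ell^2$ and $\ell^1$ norms, their result places the coefficient of $L\log L$ between $\frac{\gamma}{2b}$ and $\frac{\gamma}{b}$. They treat polynomially decaying ellipsoids in $\ell^q$ by covering density arguments in \cite{AB2}. Finski \cite{Finski} uses volumes of sup-norm balls to find the leading entropy term for classes of holomorphic functions. Entropy estimates in the uniform norm are classical for power smoothness \cite{BS}, and some classes of logarithmic smoothness are discussed in \cite{ST}. Pan, Hutter, and B\"olcskei \cite{PHB} extend RNN optimality to nonlinear fading-memory systems, on a coarser scale than the one considered here.

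Several ingredients of our proofs come from earlier work. The order of the volume radius of the unit ball of bounded trigonometric polynomials goes back to Kashin \cite{Kashin}. Related volumes govern Shannon's peak-limited channel \cite{Shannon} and have been estimated numerically in that context \cite{PS}. Our comparison of projections in Lemma~\ref{lem:cut} is modeled on the low-rank phenomena of time-frequency limiting \cite{LW,Karnik}. The quantizer rests on the random coding and doubling arguments known for lattice coverings and covering codes \cite{Rogers,Cohen,ORW}. The upper bound for general $w$ combines adaptive partitions in the manner of Birman and Solomyak \cite{BS} with the increment coding of Kolmogorov and Tikhomirov \cite{KT}.

\paragraph{Outline of the paper}
The rest of this section introduces the networks and the system classes. Section~\ref{sec:volume} determines the volume of the set of finite impulse response (FIR) filters of norm at most one. Section~\ref{sec:exp} uses this volume to prove the first main result, and Section~\ref{sec:general} proves the second. Two standard tools are derived in Appendices~\ref{app:sections} and~\ref{app:codes}.

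\paragraph{Notation}
Logarithms without subscript are natural. A vector $u\in\R^n$ has entries $u[0],\dots,u[n-1]$ and is identified with the sequence obtained by appending zeros. We write $\Id_n$ for the identity matrix and $\ind{\cdot}$ for the indicator of a statement. The volume $\vol$ of a section of a convex body is taken in the subspace defining the section. The letters $C,c$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. These constants, and those implied by $O(\cdot)$, are absolute, except that they may depend on $a,b$ in statements about $\cC(a,b)$.

\subsection{Recurrent Neural Networks}

We use the network model of \cite{HGB}.

\begin{definition}[Quantized RNN]
Let $\Phi(v)=A_2\ReLU(A_1v+b_1)+b_2$ map $\R^M$ to itself, where $\ReLU(s)=\max\{s,0\}$ acts on each entry. The associated RNN, of hidden state size $M-1$, maps the input $(x[t])_{t\ge0}$ to the output $(y[t])_{t\ge0}$ through
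\[
\begin{pmatrix}y[t]\\h[t]\end{pmatrix}=\Phi\begin{pmatrix}x[t]\\h[t-1]\end{pmatrix},\qquad h[-1]=0.
\]
It is $\delta$-quantized if all entries of $A_1,A_2,b_1,b_2$ lie in $\delta\Z\cup\{-1,1\}$.
\end{definition}

All our networks are of the following form, which adds a layer of fixed linear features to the delay line of \cite[Lemma~2.1]{HGB}.

\begin{lemma}[RNNs can realize lattices of FIR filters]\label{lem:rnn}
Let $M\ge2$, $W\in\Z^{M\times R}$, $q\in\Z^R$, and $1/\delta\in\N$. There is a $\delta$-quantized RNN $\cR(W,q,\delta)$ of hidden state size $M-1$ that realizes convolution with $\delta Wq$. The vector $q$ enters only through the weights $\pm\delta q$ of the output neuron.
\end{lemma}

\begin{proof}
Let $J$ consist of the first $M-1$ rows of $\Id_M$. Take zero biases and
\[
A_1=\begin{pmatrix}W&-W&\Id_M&-\Id_M\end{pmatrix}^T,\qquad
A_2=\begin{pmatrix}\delta q^T&-\delta q^T&0&0\\0&0&J&-J\end{pmatrix}.
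\]
All weights lie in $\delta\Z$, because $\Z\subset\delta\Z$. From $\ReLU(s)-\ReLU(-s)=s$ we get $\Phi(v)=((\delta Wq)^Tv,\,Jv)$. By induction on $t$, the argument of $\Phi$ at time $t$ is $(x[t],\dots,x[t-M+1])$, where $x$ vanishes at negative times. The claim follows.
\end{proof}

\subsection{Metric Entropy of Classes of LTI Systems}

We identify a causal LTI system $x\mapsto k*x$ with its real impulse response $k\in\ell^1$, and we write
\[
\norm{k}:=\max_{\theta\in\R}\Big|\sum_{t\ge0}k[t]e^{it\theta}\Big|
\]
for the $\mathcal{H}^\infty$ norm of its transfer function. This is the operator norm of the system on $\ell^2$, and it satisfies
\begin{equation}\label{eq:norms}
\max_t|k[t]|\le\norm{k}_2\le\norm{k}\le\norm{k}_1.
\end{equation}
An \emph{envelope} is a nonnegative, nonincreasing, summable sequence $w$. It defines the compact class
\[
\cC(w):=\{k:\ |k[t]|\le w[t]\text{ for all }t\ge0\}.
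\]
The choice $w[t]=ae^{-bt}$, with $a,b>0$, gives $\cC(a,b)$.

\begin{definition}[Metric entropy]
An $\eps$-covering of $\cC$ is a subset of $\cC$ that has an element within distance $\eps$, in $\norm{\cdot}$, of each $k\in\cC$. The least size of an $\eps$-covering is $N(\eps;\cC)$, and the metric entropy is $\cE(\eps;\cC):=\log_2N(\eps;\cC)$.
\end{definition}

A \emph{$B$-bit code with error $\eps$} assigns to each $k\in\cC$ a string of $B$ bits, from which a decoder produces a system within distance $\eps$ of $k$. The decoded system need not lie in $\cC$. As in \cite{HGB}, the decoder may depend on $\cC$ and $\eps$.

\section{Volume of the Unit Ball of FIR Filters}\label{sec:volume}

This section studies
\[
\cB_n:=\{u\in\R^n:\norm{u}\le1\},\qquad V_n:=\vol(\cB_n).
\]
The relevance of $V_n$ comes from the following bound, which applies to coverings and codes alike.

\begin{lemma}[Volume bound]\label{lem:volbound}
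If $\cC(w)$ is covered by $N$ sets of diameter at most $2\eps$, then for every $n\ge1$,
\begin{equation}\label{eq:Lambda}
\log N\ \ge\ \Lambda_n:=\sum_{t<n}\log\frac{2w[t]}{\eps}-\log V_n.
\end{equation}
\end{lemma}

\begin{proof}
The class contains the box $\prod_{t<n}[-w[t],w[t]]$. Let $S$ be the closure of the intersection of this box with one of the sets. Then $S-S\subset2\eps\cB_n$, so the Brunn--Minkowski inequality gives $\vol(S)\le2^{-n}\vol(S-S)\le\eps^nV_n$. Summing over the $N$ sets proves the claim.
\end{proof}

We first locate $V_n^{1/n}$ up to a constant factor.

\begin{lemma}\label{lem:rough}
For all $n\ge1$,
\[
\Big(\frac{\pi}{2n}\Big)^{n/2}\le V_n\le\vol\{u\in\R^n:\norm{u}_2\le1\}\le\Big(\frac{2\pi e}{n}\Big)^{n/2}.
\]
For even $n$ we also have $V_n\le(2\pi/n)^{n/2}$.
\end{lemma}

\begin{proof}
The upper bounds in the display follow from \eqref{eq:norms} and the formula for the volume of the Euclidean ball. Let $U(z)=\sum_{t<n}u[t]z^t$. For an integer $s\ge n/2$, put $\zeta_j=e^{i\pi(2j+1)/(2s)}$, $0\le j<s$. Together with their conjugates, these are $2s$ equispaced points of the circle. As $u$ is real, $u\mapsto s^{-1/2}(U(\zeta_j))_{j<s}$ is a Euclidean isometry of $\R^n$ into $\mathbb{C}^s$. For $s=n/2$ it is onto and maps $\cB_n$ into a product of $n/2$ discs of area $2\pi/n$. This proves the last claim.

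Now take $s=n$. By M.~Riesz's lemma \cite[Section~5.1]{BE}, a real trigonometric polynomial $f$ of degree at most $n$ with $f(\varphi_0)=\max|f|$ satisfies $f(\varphi)\ge f(\varphi_0)\cos(n(\varphi-\varphi_0))$ for $|\varphi-\varphi_0|\le\pi/(2n)$. Apply this to $f(\varphi)=\Rea(\xi e^{-i(n-1)\varphi}U(e^{2i\varphi}))$, with $|\xi|=1$ chosen so that $\max f=\norm{u}$. There is a $\varphi$ within $\pi/(4n)$ of $\varphi_0$ such that $e^{2i\varphi}$ is one of the $2n$ points. Hence $\norm{u}\le\sqrt2\max_j|U(\zeta_j)|$. The image of $\cB_n$ therefore contains an $n$-dimensional central section of a product of discs of area $\pi/(2n)$. Vaaler's theorem \cite{Vaaler} states that every central section of a product of centered Euclidean balls of volume one has volume at least one. Rescaling gives the lower bound.
\end{proof}

Lemma~\ref{lem:rough} leaves an uncertainty of order $n$ in $\log V_n$. We reduce it to $O(\log^3n)$ by showing that
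\[
f(n):=\log\big(n^{n/2}V_n\big)
\]
is almost additive. The idea is to stretch the frequency axis of a filter of length $n$ to an interval of length $n$, and then to cut this interval in two.

Regard the complex-valued functions in $L_2(\R)$ as a real Hilbert space with inner product $\Rea\int g_1\overline{g_2}$. For an interval $\Omega=(\alpha,\alpha+\ell)$ with integer endpoints, let $E_\Omega$ consist of the functions
\[
g(x)=\ind{x\in\Omega}\,\ell^{-1/2}\sum_{t<\ell}u[t]e^{i\pi t(x-\alpha)/\ell},\qquad u\in\R^\ell.
\]
As $u$ is real, $\norm{g}_{L_2}=\norm{u}_2$ and $\norm{g}_{L_\infty}=\ell^{-1/2}\norm{u}\le\norm{g}_{L_2}$. In particular, the $L_\infty$ unit ball of $E_\Omega$ has volume $e^{f(\ell)}$. The orthogonal projection onto $E_\Omega$ is
\begin{equation}\label{eq:proj}
(P_\Omega g)(x)=\ind{x\in\Omega}\int_\Omega\Big(D_\ell(x-y)g(y)+D_\ell(x+y-2\alpha)\overline{g(y)}\Big)\,dy,
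\end{equation}
where
\[
D_\ell(s)=\frac1{2\ell}\sum_{t<\ell}e^{i\pi ts/\ell}=(e^{i\pi s}-1)\,\psi_\ell(s),\qquad
\psi_\ell(s)=\frac1{2\ell(e^{i\pi s/\ell}-1)}.
\]

\begin{lemma}[A cut affects few dimensions]\label{lem:cut}
Let $n=n_1+n_2$ with $n_1,n_2\ge1$, and set $P=P_{(0,n)}$ and $P'=P_{(0,n_1)}+P_{(n_1,n)}$. There is a subspace $Z\subset L_2(0,n)$ of real codimension at most $C\log^2n$ such that
\[
\norm{(P-P')g}_{L_\infty}\le Cn^{-4}\norm{g}_{L_2}\qquad\text{for all }g\in Z.
\]
\end{lemma}

\begin{proof}
The function $(e^{i\zeta}-1)^{-1}-(i\zeta)^{-1}$ is holomorphic and bounded on the strip $|\Rea\zeta|\le\pi$. Together with the $2\ell$-periodicity of $\psi_\ell$, this gives
\begin{align}
\Big|\psi_\ell(s)-\frac1{2\pi is}\Big|&\le C&&\text{for }|\Rea s|\le\ell,\label{eq:pole}\\
|\psi_\ell(s)|&\le C+\frac1{\dist(s,2\ell\Z)}&&\text{for }s\in\mathbb{C}\setminus2\ell\Z.\label{eq:away}
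\end{align}

Put $J=\ceil{9\log_2n}$ and $d=\ceil{14\log_2n}$. In each of the two pieces $\Omega=(\alpha,\alpha+\ell)$ of $(0,n)$, take the intervals $\alpha+\ell\,[2^{-j-1},2^{-j}]$, $1\le j\le J$, and their reflections about the midpoint of $\Omega$. These $4J$ intervals do not overlap and cover $(0,n)$ up to a set of measure at most $n^{-8}$. Each of them, say $\Delta\subset\Omega$, has length $|\Delta|\ge n^{-9}/4$. Let $O_\Delta$ be the closed complex disc of radius $|\Delta|$ about the midpoint of $\Delta$. The real parts of its points lie in $\Omega$, at distance at least $|\Delta|/2$ from the endpoints. Define $Z$ by the conditions
\begin{equation}\label{eq:moments}
\int_\Delta g(y)\,y^j\,dy=\int_\Delta g(y)\,y^je^{-i\pi y}\,dy=0\qquad\text{for all }\Delta\text{ and }0\le j<d.
\end{equation}
Its real codimension is at most $16Jd$.

Fix $x\in(0,n)\setminus\{n_1\}$ and $\Delta\subset\Omega=(\alpha,\alpha+\ell)$. By \eqref{eq:proj} and $\alpha\in\Z$, the contribution of $\Delta$ to $((P-P')g)(x)$ is
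\begin{equation}\label{eq:contribution}
\int_\Delta\Big((e^{i\pi(x-y)}-1)\,\eta_-(y)\,g(y)+(e^{i\pi(x+y)}-1)\,\eta_+(y)\,\overline{g(y)}\Big)\,dy,
\end{equation}
with
\begin{align*}
\eta_-(y)&=\psi_n(x-y)-\ind{x\in\Omega}\psi_\ell(x-y),\\
\eta_+(y)&=\psi_n(x+y)-\ind{x\in\Omega}\psi_\ell(x+y-2\alpha).
\end{align*}
If $x\in\Omega$, the two poles of $\eta_-$ at $y=x$ cancel, and $|\eta_-|\le C$ on $O_\Delta$ by \eqref{eq:pole}. If $x\notin\Omega$, the poles of $\eta_-$ are real and lie outside $\Omega$. The terms present in $\eta_+$ also have only real poles outside $\Omega$. Indeed, for $y\in\Omega$ we have $0<x+y<2n$, and $0<x+y-2\alpha<2\ell$ if $x\in\Omega$. By \eqref{eq:away}, the functions $\eta_\pm$ are thus holomorphic and bounded by $Cn^9$ on $O_\Delta$ in all cases.

By Cauchy's estimates, $\eta_\pm$ differ on $\Delta$ from their Taylor polynomials of degree $d-1$ by at most $Cn^92^{-d}\le Cn^{-5}$. For $g\in Z$, these polynomials contribute nothing to \eqref{eq:contribution}, by \eqref{eq:moments} and its complex conjugate. All the intervals $\Delta$ together therefore contribute at most $Cn^{-5}\norm{g}_{L_1}\le Cn^{-4}\norm{g}_{L_2}$. Since $|D_\ell|\le1/2$ on $\R$, the uncovered set contributes at most $2n^{-4}\norm{g}_{L_2}$ by the Cauchy--Schwarz inequality.
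\end{proof}

\begin{theorem}[Volume of the unit ball]\label{thm:volume}
There is a constant $\kappa\in[2/\pi,8/\pi]$ such that, for all $n\ge1$,
\[
\log V_n=\frac n2\log\frac4{\kappa n}+O(\log^3(2n)).
\]
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:additive}
|f(n_1+n_2)-f(n_1)-f(n_2)|\le C\log^3(n_1+n_2)\qquad\text{for all }n_1,n_2\ge1.
\end{equation}
We may assume that $n=n_1+n_2$ is large. Let $E$ and $E'$ be the ranges of $P$ and $P'$, both of dimension $n$, and let $K$ and $K'$ be their $L_\infty$ unit balls. Then $\vol(K)=e^{f(n)}$. As $K'$ is an orthogonal product, $\vol(K')=e^{f(n_1)+f(n_2)}$. On both spaces $\norm{g}_{L_\infty}\le\norm{g}_{L_2}\le\sqrt n\norm{g}_{L_\infty}$, so Lemma~\ref{lem:sections} applies to $K$ and $K'$.

Let $X=E\cap Z$. For $g\in X$ we have $Pg=g$, and Lemma~\ref{lem:cut} gives
\[
\norm{P'g-g}_{L_2}\le n^{-2}\norm{g}_{L_2},\qquad\norm{P'g-g}_{L_\infty}\le n^{-2}\norm{g}_{L_\infty}.
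\]
Hence $P'$ maps $X$ bijectively onto a subspace $X'\subset E'$, with singular values at least $1-n^{-2}$. It also maps $K\cap X$ into $(1+n^{-2})(K'\cap X')$. It follows that $\vol(K\cap X)\le C\vol(K'\cap X')$. Both $X\subset E$ and $X'\subset E'$ have codimension at most $C\log^2n$, so Lemma~\ref{lem:sections} yields $\log\vol(K)\le\log\vol(K')+C\log^3n$. Exchanging the roles of $P$ and $P'$ completes the proof of \eqref{eq:additive}.

We conclude with Hyers' doubling argument \cite{Hyers}. By \eqref{eq:additive},
\[
\big|2^{-j}f(2^jn)-2^{-(j-1)}f(2^{j-1}n)\big|\le C2^{-j}\log^3(2^jn)\qquad\text{for }j\ge1.
\]
So $f^*(n)=\lim_j2^{-j}f(2^jn)$ exists, and $|f^*(n)-f(n)|\le C\log^3(2n)$. Applying \eqref{eq:additive} to $2^jn_1$ and $2^jn_2$ shows that $f^*$ is additive, whence $f^*(n)=nf^*(1)$. This proves the expansion with $\kappa=4e^{-2f^*(1)}$. Lemma~\ref{lem:rough} gives $\pi/2\le4/\kappa\le2\pi$.
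\end{proof}

\section{Optimal Covering Through Lattice-Quantized RNNs}\label{sec:exp}

We now show that for $w[t]=ae^{-bt}$ the volume bound is nearly attained by RNNs. To this end, the coefficients of the impulse response are quantized jointly, using a lattice adapted to $\cB_n$. Throughout this section $\eps$ is sufficiently small in terms of $a$ and $b$, and
\begin{equation}\label{eq:parameters}
\begin{gathered}
L=\log\frac a\eps,\qquad\delta=\frac1{\ceil{L^3/\eps}},\\
n=\floor*{\frac{L-4\log L}b},\qquad M=\ceil*{\frac{L+2\log L}b}.
\end{gathered}
\end{equation}
Then $L^3\le\eps/\delta\le2L^3$. By Bertrand's postulate we can fix a prime $p$ with $2\eps/\delta<p\le4\eps/\delta$. For $t<n$, put
\[
R_t:=\frac{w[t]}{p\delta}+np+1.
\]
The RNNs need the next lemma only for $I=\{0,\dots,n-1\}$. Smaller index sets will serve to keep the centers of a covering inside the class.

\begin{lemma}[Lattice quantizer]\label{lem:quantizer}
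For every $I\subset\{0,\dots,n-1\}$ there are an integer $r_I\le n$ and a matrix $G_I\in\{0,\dots,p-1\}^{I\times r_I}$ with the following properties. Uniformly in $I$,
\begin{equation}\label{eq:rate}
p^{r_I}\le e^{O(\log^2L)}\,\frac{2^{n-|I|}}{V_n}\Big(\frac{p\delta}\eps\Big)^{|I|}.
\end{equation}
Moreover, every $z\in\Z^I$ with $\delta|z[t]|\le w[t]$ for all $t\in I$ can be written as
\[
z=G_Iq_1+pq_2+s,
\]
where $q_1\in\{0,\dots,p-1\}^{r_I}$, $q_2,s\in\Z^I$, $|q_2[t]|\le R_t$, and $\delta\norm{s}\le(1-1/L)\eps$. Here $s$ is extended by zero outside $I$.
\end{lemma}

\begin{proof}
We have $\cB_n\subset[-1,1]^n$, which settles the case $I=\emptyset$ with $r_I=0$. Let $I\ne\emptyset$. Among parallel sections of a symmetric convex body the central one is largest, by the Brunn--Minkowski inequality. Hence $\vol(\cB_n\cap\R^I)\ge2^{-(n-|I|)}V_n$. Consider
\[
S=\{s\in\Z^I:\ \delta\norm{s}\le(1-1/L)\eps\}.
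\]
Rounding a vector in $\R^I$ to $\Z^I$ moves it by at most $n/2\le\eps/(L\delta)$ in $\norm{\cdot}$. The unit cubes centered at the points of $S$ therefore cover $(1-2/L)(\eps/\delta)(\cB_n\cap\R^I)$. Since $n=O(L)$, it follows that
\[
|S|\ge c\,(\eps/\delta)^{|I|}\,2^{-(n-|I|)}V_n.
\]
The entries of each $s\in S$ are smaller than $p/2$ in modulus, so reduction modulo $p$ is injective on $S$. Apply Lemma~\ref{lem:codes} to the image of $S$, and represent the entries of the resulting matrix by $0,\dots,p-1$. This gives $G_I$, the decomposition of $z$, and \eqref{eq:rate}, since $\log p=O(\log L)$. Finally, $p|q_2[t]|\le w[t]/\delta+np^2+p/2\le pR_t$.
\end{proof}

We can now prove the first main result.

\begin{theorem}[RNNs attain metric entropy to third order]\label{thm:exp}
Let $a,b>0$, let $\kappa$ be the constant of Theorem~\ref{thm:volume}, and let $L,M,\delta$ be as in \eqref{eq:parameters}. As $\eps\to0$, the following statements hold.
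\begin{enumerate}
\item[(i)] The metric entropy satisfies
\[
\cE(\eps;\cC(a,b))=\frac\gamma{2b}\Big(L^2+L\log L+\Big(b+\log\frac\kappa b\Big)L\Big)+O(\log^3L).
\]
\item[(ii)] There are an integer matrix $W$, with $M$ rows, at most $2M$ columns, and entries of size $O(L^3)$, and a product $\cQ$ of intervals of integers, both depending only on $a,b,\eps$, such that every system in $\cC(a,b)$ is within distance $\eps$ of the RNN $\cR(W,q,\delta)$ for some $q\in\cQ$. Writing the entries of $q$ as the digits of a mixed-radix integer encodes this RNN with
\[
\ceil{\log_2|\cQ|}\le\cE(\eps;\cC(a,b))+O(\log^2L)\quad\text{bits}.
\]
\item[(iii)] Every code with error $\eps$, whether or not it decodes to RNNs, needs at least $\cE(\eps;\cC(a,b))-O(\log^2L)$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
We bound both $\log|\cQ|$ and $\log N(\eps;\cC(a,b))$ by $\Lambda_n+O(\log^2L)$, with $\Lambda_n$ from \eqref{eq:Lambda}, and then evaluate $\Lambda_n$.

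Given $k\in\cC(a,b)$, obtain $z\in\Z^M$ by rounding $k[t]/\delta$ towards zero for $t<M$. Then $\delta|z[t]|\le w[t]$, and by \eqref{eq:norms},
\begin{equation}\label{eq:fine}
\norm{k-\delta z}\le M\delta+\frac{\eps L^{-2}}{1-e^{-b}}\le\frac\eps L.
\end{equation}
Let $q_3=(z[t])_{n\le t<M}$. This vector has $O(\log L)$ entries, bounded by $w[t]/\delta=O(L^7)$. It therefore ranges over a product of intervals with $e^{O(\log^2L)}$ elements. For $t<n$ we have $w[t]\ge\eps L^4e^{b(n-t)}$, so $\sum_{t<n}\eps L^4/w[t]=O(1)$. Since $p\delta\le4\eps$ and $np=O(L^4)$, this implies
\begin{equation}\label{eq:product}
\begin{split}
\frac1{V_n}\prod_{t<n}\Big(\frac{p\delta}\eps(2R_t+1)+\frac{4\eps}\delta+4\Big)
&\le\frac1{V_n}\prod_{t<n}\Big(\frac{2w[t]}\eps+CL^4\Big)\\
&\le e^{\Lambda_n+O(1)}.
\end{split}
\end{equation}

To construct the RNNs, apply Lemma~\ref{lem:quantizer} with $I=\{0,\dots,n-1\}$ to the first $n$ entries of $z$, and set
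\[
W=\begin{pmatrix}G_I&p\,\Id_n&0\\0&0&\Id_{M-n}\end{pmatrix},\qquad q=\begin{pmatrix}q_1\\q_2\\q_3\end{pmatrix}.
\]
Then $Wq=z-s$, so $\norm{k-\delta Wq}\le\eps$ by \eqref{eq:fine}. By Lemma~\ref{lem:rnn}, the RNN $\cR(W,q,\delta)$ realizes $\delta Wq$. Let $\cQ$ be the product of the stated ranges of the entries of $q$. By \eqref{eq:rate} and \eqref{eq:product},
\begin{equation}\label{eq:Q}
|\cQ|\le e^{O(\log^2L)}\,p^{r_I}\prod_{t<n}(2R_t+1)\le e^{\Lambda_n+O(\log^2L)}.
\end{equation}

The filter $\delta Wq$ may lie outside $\cC(a,b)$. To obtain a covering, apply Lemma~\ref{lem:quantizer} instead to the entries of $z$ indexed by
\[
I=\{t<n:\ \delta|z[t]|\le w[t]-\eps\}.
\]
The vector $s$ is supported on $I$ and satisfies $\delta|s[t]|\le\eps$. So $\delta(z-s)$ lies in $\cC(a,b)$, and it is within $\eps$ of $k$. It is determined by $I,q_1,q_2,q_3$ and the entries $z[t]$ with $t<n$, $t\notin I$. Each of the latter takes at most $2\eps/\delta+2$ values. Consequently,
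\begin{equation}\label{eq:N}
\begin{split}
N(\eps;\cC(a,b))&\le e^{O(\log^2L)}\sum_Ip^{r_I}\Big(\frac{2\eps}\delta+2\Big)^{n-|I|}\prod_{t\in I}(2R_t+1)\\
&\le e^{\Lambda_n+O(\log^2L)}.
\end{split}
\end{equation}
For the last step, insert \eqref{eq:rate} and observe that the resulting sum over $I$ is the expansion of the left-hand side of \eqref{eq:product}.

Conversely, Lemma~\ref{lem:volbound} gives $\cE(\eps;\cC(a,b))\ge\gamma\Lambda_n$. With \eqref{eq:Q} this proves (ii). In a code with error $\eps$, the systems sharing a bitstring form a set of diameter at most $2\eps$. The code therefore needs at least $\gamma\Lambda_n$ bits, and with \eqref{eq:N} this proves (iii). We have also shown that $\cE(\eps;\cC(a,b))=\gamma\Lambda_n+O(\log^2L)$. Finally, by Theorem~\ref{thm:volume} and $n=L/b+O(\log L)$,
\begin{align*}
\Lambda_n&=nL-\frac{bn(n-1)}2+\frac n2\log(\kappa n)+O(\log^3L)\\
&=\frac{L^2}{2b}-\frac b2\Big(n-\frac Lb\Big)^2+\frac n2\big(b+\log(\kappa n)\big)+O(\log^3L)\\
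&=\frac{L^2}{2b}+\frac L{2b}\Big(b+\log\frac{\kappa L}b\Big)+O(\log^3L),
\end{align*}
which proves (i).
\end{proof}

\begin{remark}
The theorem can be inverted. Equating \eqref{eq:main} to $B$ and setting $Y=\sqrt{2bB/\gamma}$ gives
\[
Y=L+\tfrac12\log L+\tfrac12\big(b+\log(\kappa/b)\big)+O(L^{-1}\log^3L).
\]
The smallest error achievable with $B$ bits, by the RNNs above or by any other code, is therefore
\[
a\sqrt{\frac{\kappa e^bY}{b}}\;e^{-Y}\Big(1+O\Big(\frac{\log^3B}{\sqrt B}\Big)\Big).
\]
The code in \cite{HGB} keeps $M'=L/b+O(1)$ coefficients and spends $\log_2(2M'w[t]/\eps)+O(1)$ bits on the one at time $t$. Its length is $\frac\gamma{2b}(L^2+2L\log L)+O(L)$. The error it guarantees with $B$ bits thus exceeds the optimum by a factor of order $B^{1/4}$. Our networks remove this factor at the price of $O(\log L)$ more hidden states, a finer $\delta$, and the fixed matrix $W$.
\end{remark}

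\section{Metric-Entropy-Optimal Approximation Under Arbitrary Memory Decay}\label{sec:general}

We turn to a general envelope $w$, with tail sums $T_n=\sum_{t\ge n}w[t]$. Volume alone no longer determines the entropy. Many small coefficients can add up to a narrow peak of the transfer function, and the position of such a peak has to be encoded.

Until the statement of Theorem~\ref{thm:general} we work at scale one and assume $T_0>1$. Let $m$ be the least $n$ with $T_n^2\le n+1$. Then
\begin{equation}\label{eq:m}
m\ge1,\qquad T_{m-1}^2>m,\qquad T_m^2\le2m.
\end{equation}
The contributions of the first $m$ coefficients and of the peaks will be measured by
\[
H:=\sum_{t<m}\log\big(1+\sqrt m\,w[t]\big),\qquad\Theta:=\sum_{n\ge m:\;T_n>1}\frac{T_n^2}n.
\]
We start by relating these quantities to \eqref{eq:Psi}.

\begin{lemma}\label{lem:split}
We have $\Psi_w(1)\asymp m+H+\Theta$.
\end{lemma}

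\begin{proof}
Put $x_n=T_n^2/(n+1)$. For $n\ge m$ we have $x_n\le1$, so these indices contribute $\asymp\Theta$ to $\Psi_w(1)$. For $n<m$ we have $x_n>1$, so these indices contribute $\Sigma:=\sum_{n<m}\log(1+x_n)\ge m\log2$. We will use $\sum_{n<m}\log\frac m{n+1}\le m$.

For $n<m$, \eqref{eq:m} gives $T_n\le mw[n]+\sqrt{2m}$, hence $1+x_n\le2x_n\le\frac{4m}{n+1}(1+\sqrt m\,w[n])^2$. Thus $\Sigma\le3m+2H$. Conversely, for $t<m$ and $n=\floor{t/2}$, monotonicity gives $T_n\ge(n+1)w[t]$. Hence $1+\sqrt m\,w[t]\le\sqrt{m/(n+1)}\,(1+x_n)$. Each $n$ arises from at most two values of $t$, so $H\le m+2\Sigma$.
\end{proof}

\begin{lemma}[Covering by adaptive partitions]\label{lem:upper}
We have $\log N(C;\cC(w))\le C(m+H+\Theta)$.
\end{lemma}

\begin{proof}
Choose $n_0=2^{j_0}$ with $2m\le n_0<4m$. Split each $k\in\cC(w)$ into its head $(k[t])_{t<n_0}$ and its tail. It suffices to divide the heads, and separately the tails, into $e^{C(m+H+\Theta)}$ sets of diameter at most $C$. Picking one element of $\cC(w)$ from each resulting cell then gives a covering.

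The heads are covered by at most $\prod_{t<n_0}(1+\sqrt{n_0}\,w[t])\le e^{8H}$ cubes of side $2/\sqrt{n_0}$. Each cube lies in a Euclidean ball of radius one. In such a ball, take a maximal set of points whose mutual distances in $\norm{\cdot}$ exceed one. The translates of $\frac12\cB_{n_0}$ by these points are disjoint and lie in a Euclidean ball of radius $3/2$. By Lemma~\ref{lem:rough} there are at most $(6\sqrt e)^{n_0}$ points. By maximality, each point of the ball is within distance one of one of them. This settles the heads.

For a tail, consider on $[0,1]$ the continuous function
\[
F=\sum_{\nu\ge j_0}F_\nu,\qquad F_\nu(\xi)=\sum_{2^\nu\le t<2^{\nu+1}}k[t]e^{2\pi it\xi}.
\]
Put $s_\nu=2^\nu w[2^\nu]$ and $\tau_\nu=T_{2^{\nu-1}}$. Parseval's identity and monotonicity give
\[
\norm{F_\nu}_{L_2}\le2^{-\nu/2}s_\nu,\qquad\norm{F_\nu'}_{L_2}\le4\pi2^{\nu/2}s_\nu,\qquad s_\nu\le2(\tau_\nu-\tau_{\nu+1}).
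\]
Let $\mathcal{D}_j$ be the set of closed dyadic subintervals of $[0,1]$ of length $2^{-j}$. Let $\osc(F,\Delta)$ be the diameter of $F(\Delta)$, and define the seminorm
\[
\omega_j(F)=\Big(\sum_{\Delta\in\mathcal{D}_j}\osc(F,\Delta)^2\Big)^{1/2}.
\]
For $\nu\le j$, the Cauchy--Schwarz inequality gives $\omega_j(F_\nu)\le2^{-j/2}\norm{F_\nu'}_{L_2}\le C2^{(\nu-j)/2}s_\nu$. For $\nu>j$ we use
\[
\max_\Delta|F_\nu|\le|\Delta|^{-1/2}\norm{F_\nu}_{L_2(\Delta)}+|\Delta|^{1/2}\norm{F_\nu'}_{L_2(\Delta)}
\]
to get $\omega_j(F_\nu)^2\le4\sum_{\Delta\in\mathcal{D}_\nu}\max_\Delta|F_\nu|^2\le Cs_\nu^2$. Now $\sum_{\nu>j}s_\nu\le2\tau_j$ and $\sum_{r\ge0}2^{-r/2}<4$. Hence there is an absolute constant $C_0$ such that, for all $j\ge j_0$,
\[
\omega_j(F)\le C_0\sum_{\nu=j_0}^j2^{(\nu-j)/2}\tau_\nu\le C_0(4+\sigma_j),\qquad
\sigma_j:=\sum_{\nu=j_0}^j2^{(\nu-j)/2}\tau_\nu\ind{\tau_\nu>1}.
\]

Call $\Delta$ \emph{bad} if $\osc(F,\Delta)>8C_0$. If $\sigma_j\le4$, then $\mathcal{D}_j$ has no bad interval. Otherwise it has at most $\sigma_j^2/16$ of them. By Young's convolution inequality, the total number of bad intervals at levels $j\ge j_0$ is at most
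\[
\frac1{16}\sum_{j\ge j_0}\sigma_j^2\le\sum_{\nu\ge j_0}\tau_\nu^2\ind{\tau_\nu>1}\le2m+2\Theta.
\]
In the last step, the term $\nu=j_0$ is at most $T_m^2\le2m$. Each later term is at most twice the part of $\Theta$ with $2^{\nu-2}\le n<2^{\nu-1}$.

Starting from $\mathcal{D}_{j_0}$, bisect bad intervals until none is left. This produces a partition of $[0,1]$ into at most $6m+2\Theta$ intervals. It is specified by one bit for each interval examined, hence by at most $12m+4\Theta$ bits. Record the partition together with the values of $F$ at the left endpoints, rounded to $\Z+i\Z$. The first rounded value has at most $Cm$ possibilities, since $|F|\le T_m$. Consecutive rounded values differ by at most $8C_0+2$, so each further value has at most $C$ possibilities. There are thus at most $e^{C(m+\Theta)}$ records. Two tails with the same record are at distance at most $16C_0+2$.
\end{proof}

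For the converse, we build a random system with peaks at independent frequencies and show that any approximant has to locate many of them. Set $\Gamma=2^{66}$. For integers $1\le l\le T_0^2$, let
\[
n_l:=\max\{n:T_n^2\ge l\},\qquad\text{and put}\quad\mathcal{I}:=\{l:n_l\ge\Gamma m\}.
\]

\begin{lemma}[The cost of locating peaks]\label{lem:peaks}
We have
\[
\log N(2^{-9};\cC(w))\ge\frac1{32}\sum_{l\in\mathcal{I}}\log\frac{n_l}m.
\]
\end{lemma}

\begin{proof}
We first distribute the envelope among the peaks. For $l\in\mathcal{I}$, let $\lambda_{l,t}$ be the fraction of the interval $[T_{t+1},T_t]$ that lies in $[\sqrt l/2,\sqrt l]$, with $\lambda_{l,t}=0$ if $w[t]=0$. Put $\alpha_{l,t}=\lambda_{l,t}/(2\sqrt l)$. Then
\begin{equation}\label{eq:alpha}
\alpha_{l,t}=0\ \text{ for }t<n_l,\qquad\sum_tw[t]\alpha_{l,t}=\frac14,\qquad\sum_{l\in\mathcal{I}}\alpha_{l,t}^2\le1.
\end{equation}
The first relation holds because $T_{t+1}\ge\sqrt l$ for $t<n_l$. The second holds because the intervals $[T_{t+1},T_t]$ have lengths $w[t]$ and tile $(0,T_0]$. For the third, note that $\sum_l\alpha_{l,t}^2\le\frac14\sum_l\lambda_{l,t}/l$. The last sum is at most the average over $v\in[T_{t+1},T_t]$ of $\sum_{v^2\le l\le4v^2}1/l\le1+\log4$.

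Let $\theta_l$, $l\in\mathcal{I}$, be independent and uniform on $[0,2\pi)$. Define a random element of $\cC(w)$ by
\[
k[t]=w[t]\sin Y_t,\qquad Y_t=\sum_{l\in\mathcal{I}}\alpha_{l,t}\cos(t\theta_l).
\]
Let $Y_t^{(l)}$ and $k^{(l)}$ be defined in the same way with the $l$-th summand omitted. They are independent of $\theta_l$.

To detect the $l$-th peak, put $\nu=\floor{n_l/2}$, $\chi_l(t)=\min\{1,\max\{0,t/\nu-1\}\}$, and
\[
\phi_l(u,\theta)=\sum_{t\ge0}\chi_l(t)u[t]\cos(t\theta).
\]
The numbers $1-\chi_l(|t|)$ are the Fourier coefficients of a de la Vall\'ee Poussin kernel, which has $L_1$ norm at most $3$ for the normalized measure. Hence
\begin{equation}\label{eq:lipschitz}
|\phi_l(u,\theta)|\le4\norm{u}.
\end{equation}
For fixed $u\in\cC(w)$, Parseval's identity, monotonicity, and \eqref{eq:m} give
\begin{equation}\label{eq:variance}
\Ex\,\phi_l(u,\theta_l)^2\le\sum_{t>\nu}w[t]^2\le w[\nu]\,T_m\le\frac{T_m^2}{\nu-m+1}\le\frac{8m}{n_l}.
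\end{equation}

We claim that
\begin{equation}\label{eq:peak}
\mathbb{P}\big(\phi_l(k,\theta_l)\ge2^{-6}\big)\ge\frac1{16}.
\end{equation}
The difference $k-k^{(l)}$ is supported on $t\ge n_l$, where $\chi_l=1$. So
\[
D:=\phi_l(k-k^{(l)},\theta_l)=\sum_{t\ge n_l}w[t]\big(\sin Y_t-\sin Y_t^{(l)}\big)\cos(t\theta_l),
\]
and $|D|\le1/4$ by \eqref{eq:alpha}. For $t\ge1$, the variable $\cos(t\theta_l)$ is symmetric and has mean square $1/2$. The addition formula for the sine and independence therefore give
\[
\Ex D=\sum_{t\ge n_l}w[t]\;\Ex\big[\cos Y_t^{(l)}\big]\;\Ex\big[\sin(\alpha_{l,t}\cos(t\theta_l))\cos(t\theta_l)\big].
\]
The first expectation is at least $1-\frac12\Ex(Y_t^{(l)})^2\ge\frac34$, by \eqref{eq:alpha}. The second is at least $\frac5{12}\alpha_{l,t}$, since $(\sin x)/x\ge\frac56$ for $|x|\le1$. Hence $\Ex D\ge\frac5{64}>\frac1{16}$. With $D\le\frac14$ this implies $\mathbb{P}(D\ge2^{-5})\ge\frac18$. On the other hand, \eqref{eq:variance} applied conditionally on $k^{(l)}$ gives
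\[
\mathbb{P}\big(|\phi_l(k^{(l)},\theta_l)|>2^{-6}\big)\le2^{15}/\Gamma\le\tfrac1{16}.
\]
This proves \eqref{eq:peak}.

Now let $\mathcal{G}\subset\cC(w)$ be a smallest $2^{-9}$-covering, and let $\hat g$ be its first element within $2^{-9}$ of $k$, in some fixed order. For $g\in\mathcal{G}$, let $A_{l,g}$ be the event $\{\phi_l(g,\theta_l)\ge2^{-7}\}$. By \eqref{eq:lipschitz} and \eqref{eq:peak}, the event $A_{l,\hat g}$ has probability at least $1/16$. For each fixed $g$, in contrast, \eqref{eq:variance} gives $\mathbb{P}(A_{l,g})\le\mu_l:=2^{17}m/n_l<1$, and these events are independent over $l$. The random variables
\[
Z_g=\prod_{l\in\mathcal{I}}\frac12\Big(1+\frac{\mathbbm{1}_{A_{l,g}}}{\mu_l}\Big)
\]
thus satisfy $\Ex Z_g\le1$. By Jensen's inequality,
\[
\log|\mathcal{G}|\ge\log\Ex\sum_{g\in\mathcal{G}}Z_g\ge\Ex\log Z_{\hat g}\ge\sum_{l\in\mathcal{I}}\Big(\frac1{16}\log\frac1{\mu_l}-\log2\Big).
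\]
Each summand equals $\frac1{16}(\log(n_l/m)-33\log2)$, which is at least $\frac1{32}\log(n_l/m)$ because $n_l/m\ge2^{66}$.
\end{proof}

The three lemmas and the volume bound combine to give the second main result.

\begin{theorem}[RNNs are metric-entropy-optimal for every envelope]\label{thm:general}
There is an absolute constant $C$ such that, for every envelope $w$ and every $\eps>0$,
\begin{equation}\label{eq:general}
\frac1C\,\Psi_w(C\eps)\le\cE(\eps;\cC(w))\le C\,\Psi_w(\eps/C).
\end{equation}
Let $M\ge2$ satisfy $T_M\le\eps/4$, and let $\delta=1/\ceil{4M/\eps}$. Then $\cC(w)$ has a code with error $\eps$ and at most $C\Psi_w(\eps/C)$ bits that decodes to $\delta$-quantized RNNs of hidden state size $M-1$. Every code with error $\eps$ needs at least $C^{-1}\Psi_w(C\eps)$ bits.
\end{theorem}

\begin{proof}
Both $\cE$ and $\Psi_w$ are nonincreasing in $\eps$, and neither changes when $w$ and $\eps$ are scaled by the same factor. Set $\eps_0=1/(6e\Gamma)$ and $X=\log N(\eps_0;\cC(w))$. For \eqref{eq:general} it then suffices to show that
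\[
\log N(C;\cC(w))\le C\Psi_w(1)\qquad\text{and}\qquad\Psi_w(1)\le CX.
\]
If $T_0\le1$, then $\Psi_w(1)=0$ and $N(1;\cC(w))=1$, so both hold. Let $T_0>1$. The first inequality follows from Lemmas~\ref{lem:split} and~\ref{lem:upper}. For the second, by Lemma~\ref{lem:split} we must bound each of $m$, $H$, and $\Theta$ by $CX$. Lemmas~\ref{lem:volbound}, \ref{lem:rough}, and~\ref{lem:peaks} provide
\begin{align}
X&\ge\sum_{t<n}\log\frac{\sqrt n\,w[t]}{3\eps_0}\qquad\text{for all }n\ge1,\label{eq:X1}\\
X&\ge\frac1{32}\sum_{l\in\mathcal{I}}\log\frac{n_l}m.\label{eq:X2}
\end{align}

We begin with $m$. The systems $w$ and $-w$ are at distance $2T_0>2$, so $X\ge\log2$. We may therefore assume $m\ge4$. If $T_{\Gamma m}^2\ge m/4$, then $|\mathcal{I}|\ge\floor{m/4}$, and \eqref{eq:X2} gives $m\le CX$. Otherwise, \eqref{eq:m} gives
\[
\Gamma m\,w[m-1]\ge T_{m-1}-T_{\Gamma m}>\sqrt m/2.
\]
Then $\sqrt m\,w[t]\ge1/(2\Gamma)=3e\eps_0$ for all $t<m$, and \eqref{eq:X1} with $n=m$ gives $m\le X$.

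To bound $H$, let $n$ be the number of $t<m$ with $\sqrt m\,w[t]\ge1$. If $n=0$, then $H\le m$. Otherwise, by \eqref{eq:X1} and $\frac n2\log\frac mn\le\frac m{2e}$,
\[
H\le m\log2+\frac n2\log\frac mn+\sum_{t<n}\log(\sqrt n\,w[t])\le m+X.
\]

To bound $\Theta$, note that $\floor{T_n^2}$ is the number of $l$ with $n_l\ge n$. In particular, at most $2m$ indices have $n_l\ge m$. By \eqref{eq:X2},
\[
\Theta\le2\sum_{n\ge m}\frac{\floor{T_n^2}}n\le2\sum_{l:\,n_l\ge m}\Big(1+\log\frac{n_l}m\Big)\le4m(1+\log\Gamma)+64X.
\]
This completes the proof of \eqref{eq:general}.

Finally, take a smallest $(\eps/2)$-covering. Truncate each of its elements to length $M$ and round it to $\delta q$ with $q\in\Z^M$. This moves the element by at most $T_M+M\delta\le\eps/2$, and $\cR(\Id_M,q,\delta)$ realizes the result. The index of the element takes $\ceil{\cE(\eps/2;\cC(w))}\le2\cE(\eps/2;\cC(w))$ bits. Conversely, a $B$-bit code with error $\eps$ yields a $2\eps$-covering with at most $2^B$ elements, by choosing one system for each bitstring in use. The claims on codes now follow from \eqref{eq:general} after enlarging $C$.
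\end{proof}

\begin{remark}
In the following examples the constants depend on $\alpha$ and $\beta$, and $\eps\to0$. For $w[t]=(1+t)^{-\alpha}$ with $\alpha>1$, we have $T_n\asymp(n+1)^{1-\alpha}$ and hence $\cE(\eps;\cC(w))\asymp\eps^{-2/(2\alpha-1)}$. This agrees with the classical order for smoothness $\alpha-1/2$ \cite{BS}. Truncation has to keep at least $c\,\eps^{-1/(\alpha-1)}$ coefficients, so spending even one bit on each of them gives a larger exponent.

For $w[t]=(t+2)^{-1}\log^{-\beta}(t+2)$ with $\beta>1$, we have $T_n\asymp\log^{1-\beta}(n+2)$. Comparing \eqref{eq:Psi} with an integral reveals a transition at $\beta=3/2$:
\[
\cE(\eps;\cC(w))\asymp\begin{cases}
\eps^{-1/(\beta-1)},&1<\beta<3/2,\\
\eps^{-2}\log(1/\eps),&\beta=3/2,\\
\eps^{-2}\log^{3-2\beta}(1/\eps),&\beta>3/2.
\end{cases}
\]
\end{remark}

\section{Conclusion}

For exponentially decaying impulse responses, a fixed recurrent network with a quantized readout attains the smallest error possible for a given number of bits, up to a factor $1+o(1)$. For every other monotone decay, the bit cost is given by the single expression \eqref{eq:Psi}, up to absolute constants.

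Several questions remain. We have located $\kappa$ only within a factor of four, and we do not know whether the remainder $O(\log^3L)$ in \eqref{eq:main} can be reduced. The matrix $W$ in Theorem~\ref{thm:exp} comes from a probabilistic argument, and we give no efficient method for finding the readout of a given system. The decoder in Theorem~\ref{thm:general} looks the network up in a table. It would be useful to know for which envelopes the weights can instead be stored directly, as in Theorem~\ref{thm:exp}. Lastly, the question raised in \cite{HGB} about the metric entropy of time-varying systems is not addressed here.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Sections of Convex Bodies}\label{app:sections}

\begin{lemma}\label{lem:sections}
Let $K$ be an origin-symmetric convex body in an $n$-dimensional Euclidean space. Suppose that $K$ contains the unit ball and is contained in the centered ball of radius $\sqrt n$. For every subspace $X$ of codimension $r<n$,
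\[
|\log\vol(K)-\log\vol(K\cap X)|\le r\log(2n).
\]
\end{lemma}

\begin{proof}
Let $Y'\subset Y$ be subspaces of dimensions $d-1\ge1$ and $d$. The body $K\cap Y$ contains the double cone with base $K\cap Y'$ and apexes at the two unit normals of $Y'$ in $Y$. It has width at most $2\sqrt n$, and its largest section parallel to $Y'$ is the central one. Hence
\[
\frac2d\le\frac{\vol(K\cap Y)}{\vol(K\cap Y')}\le2\sqrt n.
\]
Apply this $r$ times along a chain of subspaces from the whole space down to $X$.
\end{proof}

\section{Covering by Linear Codes}\label{app:codes}

The following argument is standard in the theory of coverings; compare \cite{Rogers,Cohen,ORW}. We write $\Fp$ for the field with $p$ elements.

\begin{lemma}\label{lem:codes}
Let $p$ be prime, $d\ge1$, and $\emptyset\ne S\subset\Fp^d$. There is a matrix $G\in\Fp^{d\times r}$ with $G\Fp^r+S=\Fp^d$, $r\le d$, and
\[
r\le\log_p\frac{p^d}{|S|}+\log_2(d\log_2p)+4.
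\]
\end{lemma}

\begin{proof}
Put $\mu=|S|/p^d$ and $r_0=\ceil{\log_p(2/\mu)}+1\le\log_p(1/\mu)+3$. Draw $G\in\Fp^{d\times r_0}$ uniformly at random. The $p^{r_0-1}$ vectors $q\in\Fp^{r_0}$ with first entry $1$ are pairwise linearly independent. Their images $Gq$ are therefore uniform and pairwise independent. For fixed $y\in\Fp^d$, the number of these $q$ with $y-Gq\in S$ has mean $p^{r_0-1}\mu\ge2$ and variance at most its mean. By Chebyshev's inequality it vanishes with probability at most $1/2$. So for some $G$, the complement $U$ of $G\Fp^{r_0}+S$ has density at most $1/2$.

Appending a column $g$ to $G$ replaces $U$ by a subset of $U\cap(U+g)$. The average density of this intersection over $g\in\Fp^d$ is the square of the density of $U$. After $j=\floor{\log_2(d\log_2p)}+1$ suitably chosen columns, the density is at most $2^{-2^j}<p^{-d}$, so the complement is empty. Deleting linearly dependent columns ensures $r\le d$.
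\end{proof}

\end{document}
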